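\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\BB{\mathbb{B}}
\def\1{\mathbf{1}}
\def\dd{{\rm d}}
\def\TV{{\rm TV}}

\begin{document}
\title{On-line Localization of a Poisson Source\\ with Few Read-outs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source on the plane is observed by $k\geq3$ non-collinear detectors through Poisson processes with intensities of order $n$. After its arrival the signal grows like $t^\kappa$. We study estimators which, like the one-step MLE, use the data only through sums of weights over the events. The sums have $O(\ln n)$ digits. The weights may be changed at each read-out, but past events cannot be revisited. The source is supposed to stay away from finitely many exceptional lines. For $0\leq\kappa<\frac12$ and a fixed, sufficiently large number of sums and read-outs, the minimax rate in probability is $n^{-q}$ with
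$$
q=\frac{1-(\frac12-\kappa)^{\lfloor k/2\rfloor}}{2\kappa+1}.
$$
Unlike the rate of the MLE, it depends on the number of detectors. For $\kappa=\frac12$ and $n^{o(1)}$ sums and read-outs we find the exact local minimax constants. On-line estimators lose the information of the two nearest detectors and nothing else. The best one-step estimator whose preliminary sample is thinned with probability $n^{-b}$, $0<b<1$, has efficiency $1-b$. For $\kappa>\frac12$ this efficiency is $1$.
\end{abstract}

\noindent\textbf{Key words}: Inhomogeneous Poisson process, source localization, one-step estimator, on-line estimation, cusp, change-point, minimax lower bound.

\section{Introduction}

A source at an unknown point $\vartheta\in\Theta\subset\mathbb R^2$ is switched on at time $0$. Its signal travels with known speed $\nu$ and reaches the detector placed at $\vartheta_j$ at time $\tau_j(\vartheta)=\nu^{-1}\|\vartheta_j-\vartheta\|$. The detectors record independent Poisson processes $X_1,\ldots,X_k$ on $[0,T]$ with intensities
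\begin{align}
\label{model}
n\lambda_j\bigl(t-\tau_j(\vartheta)\bigr)+n\lambda_0,\qquad \lambda_j(t)=a_jt^\kappa\1_{\{t>0\}}.
\end{align}
The constants $a_j>0$, $\lambda_0>0$ and $\kappa\geq0$ are known, and the integer $n$ is large.

The error of the maximum likelihood estimator (MLE) is governed by $\kappa$. Its order is $n^{-1/2}$ for smooth fronts and $(n\ln n)^{-1/2}$ for $\kappa=\frac12$ \cite{CK18}. In the cusp case $0<\kappa<\frac12$ \cite{CDK18} and in the change-point case $\kappa=0$ \cite{FKT18} its order is
$$
\varphi_n=n^{-1/(2\kappa+1)}.
$$
Three detectors suffice for each of these rates.

For twice continuously differentiable fronts, Chernoyarov and Kutoyants \cite[Section 5]{CK18} propose a much cheaper efficient estimator, the one-step MLE-process. A preliminary estimator is obtained from the observations thinned with probability $n^{-b}$, $0<b<\frac12$. It determines a weight function for each detector, and then the weights of the remaining events are simply added up as the events arrive. The same section suggests that the detectors nearest to the source could supply the preliminary estimator for the others.

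We ask how far this way of estimating can be carried. We allow arbitrary weights and an arbitrary final use of the sums. We also allow the sums to be read at adaptively chosen instants, and new weights to be chosen for the events still to come. We call this an {\it on-line procedure}. Its {\it size} $M$ bounds both the number of read-outs and the total number of words of $\log_2n$ bits that are read. When the source stays away from finitely many lines, the answer is as follows.

\begin{description}
\item[a) Smooth case, $\kappa>\frac12$.] A modified one-step estimator has the efficient limit distribution for every $b\in(0,1)$.

\item[b) The case $\kappa=\frac12$.] Let $M=n^{o(1)}$. The best one-step estimator has efficiency exactly $1-b$. The best on-line procedure without a preliminary sample is as accurate as an efficient estimator from which the two nearest detectors are withheld. In particular, it needs four detectors to reach the rate $(n\ln n)^{-1/2}$.

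\item[c) Cusp and change-point cases, $0\leq\kappa<\frac12$.] The minimax error of on-line procedures has the exact order
$$
\left(nM^{1-2\kappa}\right)^{-q},\qquad q=\frac{1-(\frac12-\kappa)^{\lfloor k/2\rfloor}}{2\kappa+1},
$$
provided that $M$ exceeds a constant and this quantity exceeds $\varphi_n$ by a power of $n$. For a jump and fixed $M$, the error is $n^{-1/2}$ with three detectors, $n^{-3/4}$ with four or five, and $n^{-7/8}$ with six or seven.
\end{description}

The reason is that a sharp front can be timed well only by weights which are concentrated near it before it arrives. Only the detectors already reached can predict its arrival, and on the plane two of them are needed to improve a prediction. The lower bounds show that no procedure does better than this relay of pairs.

Multi-step MLEs for regular Poisson models are studied in \cite{DGK18}. Zooming in on a change-point in several stages is a known device, see \cite{LBM09}. Sums of weights over photon arrivals are used in lidar under the name of sketches \cite{STD21}, and \cite{ZGD26} gives a two-stage version for a repeated pulse. The closest lower bound that we know is that of Price and Woodruff \cite{PW13} for adaptive sparse recovery. We borrow their principle that a linear measurement is weak as long as the posterior distribution is spread out. Their noise is Gaussian, and the whole signal can be measured again in each round. Bounds for integer sketches of discrete Gaussian vectors are proved in \cite{GLW25}. To our knowledge, neither the dependence of the rate on $k$ nor the constants in {\bf b)} have been obtained before.

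Case {\bf c)} is treated in Sections 2 and 3, and cases {\bf a)} and {\bf b)} in Sections 4 and 5.

\section{Main result}

An {\it on-line procedure} consists of finite abelian groups $G_1,\ldots,G_r$ and the following rule. Put $t_0=0$. Knowing $S_1,\ldots,S_{i-1}$, we choose a read-out instant $t_i\in[t_{i-1},T]$, with $t_r=T$, and Borel functions $f_{i,j}:[t_{i-1},t_i)\to G_i$. Then we read
$$
S_i=\sum_{j=1}^k\int_{[t_{i-1},t_i)}f_{i,j}(t)\,\dd X_j(t).
$$
Each integral is the sum in $G_i$ of the weights of the events. The intervals $[t_{i-1},t_i)$ are called {\it blocks}. An estimator is any function of $S=(S_1,\ldots,S_r)$, and all choices may be randomized. The procedure has {\it size} $M$ if
$$
r\leq M,\qquad |G_1|\cdots|G_r|\leq n^M.
$$

A real integral whose weights are bounded by $n^A$ and rounded to multiples of $n^{-A}$ can be stored in a cyclic group of order $n^{O(A+1)}$, with negligible probability of overflow. So it contributes $O(1)$ to the size. Some limit on precision is necessary, because one exact real sum can encode an arbitrarily fine histogram.

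\bigskip
\noindent Conditions ${\cal C}$.\\
${\cal C}_1$. {\it The detectors are distinct and do not all lie on one line.}\\
${\cal C}_2$. {\it The set $\Theta$ is compact and has interior points, and $\tau_j<T$ on $\Theta$ for all $j$.}\\
${\cal C}_3$. {\it No point of $\Theta$ is collinear with two detectors or equidistant from two detectors.}
\bigskip

Put
$$
\rho=\frac12-\kappa,\qquad m=\Bigl\lfloor\frac k2\Bigr\rfloor,\qquad q_l=\frac{1-\rho^l}{2\kappa+1},\qquad
\psi_n(M)=\bigl(nM^{2\rho}\bigr)^{-q_m}.
$$
For $\kappa<\frac12$ we have $\psi_n(M)=\varphi_n$ exactly when $M=n^{\beta_*}$, where
$$
\beta_*=\frac{\rho^{m-1}}{2(1-\rho^m)}.
$$

\begin{theorem}
\label{T1}
Suppose that $0\leq\kappa<\frac12$ and that conditions ${\cal C}$ hold.

{\rm (i)} For every $\beta\in[0,\beta_*)$ there is a constant $C$ with the following property. If $n\geq2$, $1\leq M\leq n^\beta$, and $\bar\vartheta_n$ is obtained by an on-line procedure of size $M$, then
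$$
\inf_{\vartheta\in\Theta}\Pb_\vartheta\left(\|\bar\vartheta_n-\vartheta\|\leq x\,\psi_n(M)\right)\leq Cx\qquad\mbox{for all }x>0.
$$

{\rm (ii)} For every $\alpha>0$ there are $C,M_0,n_0$ such that, for $n\geq n_0$ and $M\geq M_0$, some on-line procedure of size $M$ gives an estimator $\vartheta_n^*$ with
$$
\sup_{\vartheta\in\Theta}\Pb_\vartheta\left(\|\vartheta^*_n-\vartheta\|>C\max\{\psi_n(M),\varphi_n\}\right)\leq\alpha .
$$
It uses only counts of events in intervals and a bounded number of non-random read-out instants.
\end{theorem}

Thus $\beta_*$ is the least exponent of the size that permits the rate of the MLE. For a jump it equals $1/(2^m-1)$.

\bigskip
\noindent{\bf Proof.} Here we prove (i). Part (ii) is proved in Section 3. Throughout the paper, $c$ and $C$ are positive constants which do not depend on $n$, $M$ or the procedure, and $\TV$ is the total variation distance between laws. We use the Mecke formula \cite[Theorem 4.1]{LP17}: for a Poisson process $N$ with intensity $\Lambda$ and for $F\geq0$,
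$$
\Ex\int F(N,t)\,\dd N(t)=\int\Ex F(N+\delta_t,t)\,\Lambda(t)\,\dd t .
$$
Here $N+\delta_t$ is $N$ with one more event at $t$.

Call a closed disc $\BB$ {\it admissible} if it has two properties. First, each pair $(\tau_i,\tau_j)$, $i\neq j$, is a smooth system of coordinates in a neighborhood of $\BB$. Second, after renumbering the detectors, there are constants $T_j$ such that
\begin{align}
\label{order}
0=T_0<\tau_1<T_1<\tau_2<\dots<\tau_k<T_k=T\qquad\mbox{on }\BB.
\end{align}
By ${\cal C}_2$ and ${\cal C}_3$, every point of $\Theta$ is the center of an admissible disc.

Fix an admissible disc $\BB\subset\Theta$ and a smooth prior density supported in its interior. We bound the average of the probability in (i) under this prior. We may therefore suppose that the procedure is not randomized.

For $0\leq l\leq k$, let {\it model $l$} be the model in which detectors $1,\ldots,l$ have the intensities \eqref{model} and the others receive only the noise $n\lambda_0$. Model $k$ is the true one. Write $P^{(l)}(s)$ for the probability of $S=s$ in model $l$. We regard it as a function of the free variables $\tau_1,\ldots,\tau_l$.

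Let us differentiate this function. The procedure involves only finitely many blocks and weight functions. Hence $S$ is a function of the numbers of events in finitely many disjoint Borel sets at each detector. Let $\dd\lambda_j$ be the Stieltjes measure of $\lambda_j$; for $\kappa=0$ it is an atom at $0$. The mean number of events in a set $E\subset[0,T)$ at detector $j\leq l$ is
$$
n\lambda_0|E|+n\int|E\cap(\tau_j+u,T)|\,\dd\lambda_j(u).
$$
This is Lipschitz in $\tau_j$, with derivative $-n\int\1_E(\tau_j+u)\,\dd\lambda_j(u)$ almost everywhere. The derivative of the expectation of a bounded function of a Poisson variable with respect to its mean is the expected increment of that function. Consequently $P^{(l)}(s)$ is Lipschitz, and for almost all $\vartheta$ it is differentiable at $(\tau_j(\vartheta))_{j\leq l}$, with
\begin{align}
\label{der}
\frac{\partial P^{(l)}(s)}{\partial\tau_j}=-n\int D(s,\tau_j+u)\,\dd\lambda_j(u).
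\end{align}
Here $D(s,t)$ is the change in the probability of $S=s$ when an event at $t$ is added to $X_j$. It is zero for $t\geq T$.

The proof compares two quantities. The first measures the sensitivity of $S$ to the $j$-th arrival time:
$$
A_j=\max_{j\leq l\leq k}\Ex\sum_s\left|\frac{\partial P^{(l)}(s)}{\partial\tau_j}\right|,
$$
where the expectation is over the prior. The second measures how well $S$ predicts this time. Let $p_{l,j}(x,s)$ be the joint density of $(\tau_j(\vartheta),S)$ under the prior and model $l$, and put
$$
V_{l,j}=\sum_s\sup_xp_{l,j}(x,s).
$$
For any nonnegative functions $F_s$ we have, under the prior and model $l$,
\begin{align}
\label{V}
\Ex F_S(\tau_j)\leq V_{l,j}\max_s\int F_s(x)\,\dd x .
\end{align}

We need three lemmas. The first says that a sum with few digits cannot be sensitive to an extra event at many instants. Its proof adapts the entropy method for random walks \cite{KV83}, \cite{BDKY15}; see also \cite{IMR14}.

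\begin{lemma}
\label{L1}
Let $N$ be a Poisson process of constant intensity $\mu$ on a bounded interval, and let $f$ be a Borel map from this interval to a finite abelian group $G$. Put $Z=\int f\,\dd N$ and $\iota(t)=\TV(Z+f(t),Z)$. For every integer $J\geq1$ there is a function $g\geq0$ such that
$$
\iota\leq g+2^{J-1}g^2\quad\mbox{a.e.},\qquad \mu\int g^2\,\dd t\leq\frac{2\ln|G|}{J}.
$$
In particular, $\mu\int\iota^2\,\dd t\leq8\ln|G|$.
\end{lemma}
{\bf Proof.} Let $Z_l$ be the same sum for the intensity $\mu2^{-l}$, and let $H_l$ be its entropy. The support of $Z_l$ is the subgroup generated by the values which $f$ takes on sets of positive measure. So for almost all $t$ the law of $Z_l+f(t)$ has a density $R_l(\cdot,t)$ with respect to that of $Z_l$. Put
$$
\Phi(x)=x\ln x-x+1,\qquad K_l(t)=\Ex\,\Phi(R_l(Z_l,t)).
$$

Write $Z_l=\int f\,\dd N'+\int f\,\dd N''$, where $N'$ and $N''$ are independent with intensity $\mu'=\mu2^{-l-1}$. The mutual information of $Z_l$ and $N'$ is $H_l-H_{l+1}$. By the Mecke formula, the mean measure of $N'$ given $Z_l=z$ has density $\mu'R_l(z,t)$. Apply the inequality ${\rm KL}(Q\|P)\geq\Ex_QF-\ln\Ex_Pe^F$ to $F=\int\xi\,\dd N'$ with bounded $\xi$. It shows that the Kullback--Leibler divergence of the conditional law of $N'$ from its unconditional law is at least
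$$
\mu'\int\bigl(\xi(t)R_l(z,t)-e^{\xi(t)}+1\bigr)\,\dd t .
$$
Take for $\xi$ the truncations of $\ln R_l(z,\cdot)$, pass to the limit by monotone convergence, and average over $z$. This gives
$$
H_l-H_{l+1}\geq\mu2^{-l-1}\int K_l\,\dd t .
$$
The left sides for $l=0,\ldots,J-1$ add up to at most $\ln|G|$. Hence, for one such $l$, the function $g=(2^{-l}K_l)^{1/2}$ satisfies the required integral bound.

Fix this $l$ and put $L=2^l$. The variable $Z$ is the sum of $L$ independent copies $Z^{(a)}$ of $Z_l$. Adding $f(t)$ to one copy, chosen uniformly, multiplies their joint law by $L^{-1}\sum_aR_a$, where $R_a=R_l(Z^{(a)},t)$. Put $y_a=\sqrt{R_a}-1$ and $\sigma^2=\Ex y_a^2$. Since $(\sqrt x-1)^2\leq\Phi(x)$, we have $\sigma^2\leq K_l(t)$. Since $\Ex R_a=1$, we have
$$
R_a-1=2(y_a-\Ex y_a)+(y_a^2-\sigma^2).
$$
Therefore
$$
\iota(t)\leq\frac12\,\Ex\Bigl|\frac1L\sum_a(R_a-1)\Bigr|\leq\frac{\sigma}{\sqrt L}+\sigma^2\leq g(t)+Lg(t)^2 .
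$$
For the last assertion take $J=1$ and use $\iota\leq\min(1,g+g^2)\leq2g$. \hfill$\square$

\bigskip
The second lemma uses the dimension of the parameter: the source can be moved while any one arrival time is kept fixed.

\begin{lemma}
\label{L2}
For $0\leq l\leq k$ and any two different detectors $j$ and $j'$,
$$
V_{l,j}\leq C\Bigl(1+\sum_{i\leq l,\ i\neq j'}A_i\Bigr).
$$
\end{lemma}
{\bf Proof.} Use the coordinates $(x,y)=(\tau_j,\tau_{j'})$. The prior has a smooth, compactly supported density $p(x,y)$ in these coordinates, and
$$
p_{l,j}(x,s)=\int p\,P^{(l)}(s)\,\dd y\leq\iint\left|\frac{\partial}{\partial x}\bigl(p\,P^{(l)}(s)\bigr)\right|\dd x\,\dd y .
$$
Apply the chain rule and sum over $s$. The term containing $\partial p/\partial x$ is bounded, because $\sum_sP^{(l)}(s)=1$. All the derivatives $\partial\tau_i/\partial x$ are bounded, and $\partial\tau_{j'}/\partial x=0$. \hfill$\square$

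\bigskip
The third lemma uses the fact that the weights are chosen before the events occur.

\begin{lemma}
\label{L3}
Fix $\gamma>0$ and $c_0>0$. If $B\geq\max(1,V_{j-1,j})$ and $MB\leq c_0n^{1-\gamma}$, then
$$
A_j\leq C\sqrt n\,(MB)^\rho .
$$
\end{lemma}
{\bf Proof.} A value $s$ of $S$ determines all the blocks and weights. On each of its blocks, apply Lemma \ref{L1} to the weight of detector $j$, with $\mu=n\lambda_0$ and $J=\lceil\frac\gamma2\log_2n\rceil$. Putting the blocks together, we obtain functions $\iota_s$ and $g_s$ on $[0,T)$, which we extend by zero. They satisfy
\begin{align}
\label{gs}
\iota_s\leq g_s+n^{\gamma/2}g_s^2\quad\mbox{a.e.},\qquad\int g_s^2\,\dd t\leq\frac{2M\ln n}{n\lambda_0J}\leq\frac{CM}{n}.
\end{align}

Fix $\vartheta$ and a model $l\geq j$. Put $h=(MB)^{-1}$. Let $e_s$ be the right end of the block of $s$ that contains $\tau_j$, and put $h_s=\min(h,e_s-\tau_j)>0$. The block of $S$ containing $\tau_j$, its weights and $h_S$ are determined by the events before $\tau_j$. In particular, they do not change when an event is added at a time $t\geq\tau_j$. We split the integral \eqref{der} at $u=h_s$.

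Consider the part $u\geq h_s$, which is absent if $\kappa=0$. Let $\pi_j$ be the process $X_j$ minus its mean. By the Mecke formula, applied conditionally on the events before $\tau_j$, this part equals
$$
-\Ex_\vartheta\left[\1_{\{S=s\}}\int_{\tau_j+h_S}^T\frac{\lambda_j'(t-\tau_j)}{\lambda_j(t-\tau_j)+\lambda_0}\,\dd\pi_j(t)\right].
$$
The stochastic integral has conditional mean zero and conditional variance at most $Cn\int_{h_S}^\infty u^{2\kappa-2}\dd u\leq Cnh_S^{-2\rho}$. So the sum over $s$ of the absolute values of these parts is at most $C\sqrt n\,\Ex_\vartheta h_S^{-\rho}$.

Consider the part $u<h_s$. The added event now falls in the block containing $\tau_j$. Condition on the read-outs of the earlier blocks. The read-out of this block is the contribution of the noise of detector $j$ plus an independent term. Hence the added event changes its law by at most $\iota_S(\tau_j+u)$ in total variation. Given this read-out, the law of the later ones is unchanged. Thus
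$$
\sum_s\1_{\{u<h_s\}}|D(s,\tau_j+u)|\leq2\,\Ex_\vartheta\bigl[\1_{\{u<h_S\}}\,\iota_S(\tau_j+u)\bigr].
$$

Both expectations obtained depend only on the events before $\tau_j$. By \eqref{order}, these events have the same law in models $l$ and $j-1$. We may therefore compute the expectations in model $j-1$. Averaging over the prior, we get
\begin{align}
\label{Aj}
A_j\leq C\sqrt n\,\Ex h_S^{-\rho}+Cnh^\kappa\sup_{u\geq0}\Ex\,\iota_S(\tau_j+u).
\end{align}

There are at most $M$ read-out instants, so \eqref{V} gives $\Pb(e_S-\tau_j\leq x)\leq MBx$. Hence $\Pb(h_S\leq x)\leq MBx$ for all $x>0$, and $\Ex h_S^{-\rho}\leq2(MB)^\rho$. Next, \eqref{V} and \eqref{gs} give $\Ex g_S^2(\tau_j+u)\leq CMB/n$. Therefore
$$
\Ex\,\iota_S(\tau_j+u)\leq C\sqrt{\frac{MB}n}+Cn^{\gamma/2}\frac{MB}n\leq C\sqrt{\frac{MB}n}.
$$
Since $h^\kappa\sqrt{MB}=(MB)^\rho$, the lemma follows from \eqref{Aj}. \hfill$\square$

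\bigskip
We finish the proof of (i). Put $U_l=(nM^{2\rho})^{q_l}$. This sequence increases, and
\begin{align}
\label{U}
U_0=1,\qquad U_l=\sqrt n\,(MU_{l-1})^\rho,\qquad U_m=\psi_n(M)^{-1}.
\end{align}
For $M=n^{\beta_*}$ we have $MU_{m-1}=\varphi_n^{-1}\leq n$. Hence, for $M\leq n^\beta$ and $l\leq m$, we have $MU_{l-1}\leq n^{1-\gamma}$ with $\gamma=\beta_*-\beta$.

Lemma \ref{L2} with $j'=j-1$, or with $j'=2$ if $j=1$, gives
$$
V_{j-1,j}\leq C(1+A_1+\dots+A_{j-2}).
$$
Together with Lemma \ref{L3} and \eqref{U}, this proves by induction on $j$ that
$$
A_j\leq CU_{\lceil j/2\rceil},\qquad j=1,\ldots,k-1.
$$
Since $\lceil(k-1)/2\rceil=m$, Lemma \ref{L2} with $j'=k$ now gives $V_{k,1}\leq CU_m$.

Finally, $\|\bar\vartheta_n-\vartheta\|\leq x/U_m$ implies that $\tau_1(\vartheta)$ lies in an interval of length $2x/(\nu U_m)$ determined by $S$. By \eqref{V}, this has average probability at most $Cx$. \hfill$\square$

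\section{Rate-optimal estimator}

We prove part (ii) of Theorem \ref{T1}. First we estimate one arrival time from a histogram, and then we pass the estimates from each pair of detectors to the next. In the lemma the index $j$ is omitted.

\begin{lemma}
\label{L4}
Let $0\leq\kappa<\frac12$ and $\varphi_n\leq h\leq1$. Let $I$ be a known closed interval containing $\tau$, with $[\min I,\max I+2h]\subset[0,T]$. Count the events in $\lceil|I|/h\rceil+1$ consecutive bins of width $h$, starting at $\min I$. These counts determine an estimator $\hat\tau$ such that
$$
\Pb\left(|\hat\tau-\tau|>x\,n^{-1/2}h^\rho\right)\leq Ce^{-cx},\qquad x>0.
$$
\end{lemma}
{\bf Proof.} Let $z_0<z_1<\dots$ be the ends of the bins. For $\sigma<\sigma'$ in $I$ put $d=\sigma'-\sigma$ and
$$
\Delta_i=\int_{z_{i-1}}^{z_i}[\lambda(t-\sigma)-\lambda(t-\sigma')]\,\dd t=\int_\sigma^{\sigma'}[\lambda(z_i-y)-\lambda(z_{i-1}-y)]\,\dd y .
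$$
We claim that
\begin{align}
\label{bins}
c\,d^2(d+h)^{-2\rho}\leq\frac1h\sum_i\Delta_i^2\leq Cd^2h^{-2\rho}.
\end{align}
For fixed $y$, the $l$-th nonzero increment $\lambda(z_i-y)-\lambda(z_{i-1}-y)$ is at most $Ch^\kappa l^{\kappa-1}$. The squares of these increments add up to at most $Ch^{2\kappa}$, and Minkowski's inequality gives the upper bound. For the lower bound, let $z$ be the first end of a bin with $z\geq\sigma'+h$. The terms $\Delta_i$ with $z_i\leq z$ add up to
$$
\int_{z-\sigma'}^{z-\sigma}\lambda(t)\,\dd t\geq c\,d(d+h)^\kappa .
$$
At most $d/h+4$ of them are nonzero, so the Cauchy--Schwarz inequality completes the proof of \eqref{bins}.

Put $\varepsilon=n^{-1/2}h^\rho$. Then $\varepsilon\leq h$, because $h\geq\varphi_n$. Let $\hat\tau$ maximize the likelihood of the counts over a grid of step $\varepsilon$ in $I$, and let $\sigma_0$ be a grid point within $\varepsilon$ of $\tau$. All the counts have means between $n\lambda_0h$ and $Cnh$. By \eqref{bins}, the Hellinger affinity between the laws of the counts at $\sigma_0$ and at $\sigma_0\pm l\varepsilon$ is at most
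$$
\exp\{-c\,l^2(l+1)^{-2\rho}\}\leq e^{-cl/2}.
$$
This bounds $\Pb_{\sigma_0}(\hat\tau=\sigma_0\pm l\varepsilon)$. Again by \eqref{bins}, the likelihood ratio of the counts at $\tau$ and $\sigma_0$ has second moment at most $\exp\{Cn\varepsilon^2h^{-2\rho}\}=e^C$ under $\Pb_{\sigma_0}$. The Cauchy--Schwarz inequality transfers the exponential bound to $\Pb_\tau$. \hfill$\square$

\bigskip
Suppose first that $\vartheta$ is known to lie in an admissible disc $\BB$, with the numbering \eqref{order}. We read the counts at $T_1,\ldots,T_k$. Put $M'=\lfloor c_1M\rfloor$, where $c_1>0$ is a small constant, and $\varepsilon_l=\max(U_l^{-1},\varphi_n)$.

For $l=0,\ldots,m$ we construct an estimator $\vartheta^{(l)}\in\BB$ from detectors $1,\ldots,2l$. It is available at time $T_{2l}$, and its error exceeds $C_l\varepsilon_l$ with probability at most $l\alpha'$. Here $\alpha'>0$ is any prescribed number. Take for $\vartheta^{(0)}$ the center of $\BB$. Given $\vartheta^{(l-1)}$, apply Lemma \ref{L4} to the detectors $j=2l-1$ and $j=2l$, with
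$$
I_j=\bigl\{\tau_j(\theta):\theta\in\BB,\ \|\theta-\vartheta^{(l-1)}\|\leq C_{l-1}\varepsilon_{l-1}\bigr\},\qquad h_j=\max\Bigl(\frac{|I_j|}{M'},\varphi_n\Bigr).
$$
The interval $I_j$ is independent of $X_j$. There are at most $M'+2$ bins, and they lie in $[T_{j-1},T_j)$ when $M_0$ and $n_0$ are large. By \eqref{U} and the identity $n^{-1/2}\varphi_n^\rho=\varphi_n$, we have $n^{-1/2}h_j^\rho\leq C\varepsilon_l$. Let $\vartheta^{(l)}$ be a point of $\BB$ whose two arrival times are closest to the two estimates. The map $(\tau_{2l-1},\tau_{2l})$ is bi-Lipschitz on $\BB$, so $\vartheta^{(l)}$ has the required accuracy when $C_l$ is large.

For general $\Theta$, choose finitely many admissible discs such that the concentric discs of half the radius cover $\Theta$. Run their procedures simultaneously, reading all the counts at each read-out instant of any of them. Record also the totals $X_j(T)$. The mean
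\begin{align}
\label{count}
\Ex_\vartheta X_j(t)=n\Bigl(\lambda_0t+\frac{a_j}{\kappa+1}(t-\tau_j)^{\kappa+1}\Bigr),\qquad t>\tau_j,
\end{align}
can be inverted in $\tau_j$, so the totals give $\sqrt n$-consistent estimators of all the arrival times. By ${\cal C}_1$, the map $\vartheta\mapsto(\tau_1,\ldots,\tau_k)$ is one-to-one. We thus obtain a uniformly consistent estimator with values in $\Theta$. Select a disc whose concentric half contains this estimator, and let $\vartheta_n^*$ be the corresponding $\vartheta^{(m)}$. The selected disc contains $\vartheta$ with probability tending to one, uniformly on $\Theta$.

Store each count modulo $n^2$. An overflow has probability $O(1/n)$. The size of the whole procedure is at most $C(M'+2)$, which is at most $M$ for small $c_1$ and large $M_0$. A sufficiently small $\alpha'$ now gives (ii). \hfill$\square$

\section{The case $\kappa=\frac12$}

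Here the losses can be computed exactly. To include the one-step scheme of \cite{CK18}, we allow a {\it pilot sample} $Y$. It is obtained by retaining each event independently with probability $p_n$. The whole of $Y$ is known in advance and may be used in any measurable way. The procedure is applied to $X-Y$, which is Poisson and independent of $Y$.

For $\vartheta\in\Theta$, number the detectors by increasing distance from $\vartheta$. Given weights $w=(w_1,\ldots,w_k)$, put
$$
\JJ_w(\vartheta)=\sum_{j=1}^kw_j\,\frac{a_j^2}{8\lambda_0}\,\nabla\tau_j(\vartheta)\nabla\tau_j(\vartheta)^\top .
$$
We consider three classes of estimators, each with its own weights. Below, $0<b\leq1$.
\begin{description}
\item[(A)] All estimators. Here $w_j=1$ for all $j$.
\item[(B)] One-step estimators: $p_n=n^{-b}$, size $n^{o(1)}$, and a single read-out ($r=1$). Here $w_j=1-b$ for all $j$.
\item[(C)] On-line estimators: $p_n=n^{-b}$ and size $n^{o(1)}$. Here $w_1=w_2=1-b$, and $w_j=1$ for $j\geq3$.
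\end{description}
Procedures without a pilot sample are included in the case $b=1$. The matrix $\JJ_w$ is singular only in (B) with $b=1$, and in (C) with $b=1$ and $k=3$. In these cases we put ${\rm tr}\,\JJ_w^{-1}=\infty$.

\begin{theorem}
\label{T2}
Suppose that $\kappa=\frac12$, that conditions ${\cal C}$ hold, and that $\Theta$ contains the disc $\|\vartheta-\vartheta_0\|\leq\varepsilon$ for some $\varepsilon>0$. In each of the three classes, every sequence of estimators satisfies
$$
\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{\|\vartheta-\vartheta_0\|\leq\varepsilon}\Ex_\vartheta\min\left(L,\;n\ln n\,\|\bar\vartheta_n-\vartheta\|^2\right)\geq{\rm tr}\,\JJ_w(\vartheta_0)^{-1}.
$$
\end{theorem}

Section 5 shows that all the finite bounds are attained as $\varepsilon\to0$. Class (A) is an instance of the almost smooth case of \cite{IH81} and serves as the benchmark. Its constant $a_j^2/(8\lambda_0)$ differs from the one in Section 4 of the preprint \cite{CK18}, where $\lambda_0$ is replaced by $a_j\sqrt{T-\tau_j}+\lambda_0$. The Fisher integral diverges at the front, where only the noise is present, so the value $\lambda_0$ is the one that enters.

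\bigskip
\noindent{\bf Proof.} We show that the initial part of each front can be made independent of the local parameter without changing the limit risk. The resulting model is regular, and we apply the van Trees inequality to it.

Put $\phi=(n\ln n)^{-1/2}$. Fix $R>0$ and $\eta>0$, with $\eta<b/4$ in (B) and (C). Put
$$
v_n=n^{-w_1/2-\eta},\qquad h_j=n^{-w_j/2-2\eta},\qquad\vartheta=\vartheta_0+v_nv+\phi u .
$$
Here $v$ is uniform on the unit disc. The vector $u$ is independent of $v$ and has density $R^{-2}p(u/R)$, where $p$ is a fixed smooth density supported in the unit disc, with finite Fisher information. For large $n$, all these points $\vartheta$ lie in an admissible disc of radius at most $\varepsilon$ around $\vartheta_0$.

\medskip
{\it The pilot sample.} For Poisson processes with intensities $\Lambda$ and $\Lambda'$ we have
\begin{align}
\label{hel}
\TV^2\leq\int\bigl(\sqrt\Lambda-\sqrt{\Lambda'}\bigr)^2\dd t .
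\end{align}
In (B) and (C), $\|\vartheta-\vartheta_0\|\leq2v_n$ for large $n$. So the squared distance between the laws of $Y$ at $\vartheta$ and $\vartheta_0$ is at most $Cn^{1-b}v_n^2\ln(1/v_n)$, which tends to zero. We may thus replace $Y$ by an independent sample generated at $\vartheta_0$. This is a randomization. All the estimates below are uniform over procedures, so we may suppose that there is no randomization. The factor $1-p_n\to1$ in the intensities of $X-Y$ affects none of the estimates, and we omit it.

\medskip
{\it The auxiliary model.} Write $\lambda_j=\lambda_j^\flat+\lambda_j^\sharp$, where $\lambda_j^\flat=\min(\lambda_j,a_j\sqrt{h_j})$. In the auxiliary model, detector $j$ has intensity
$$
n\left[\lambda_0+\lambda_j^\sharp\bigl(t-\tau_j(\vartheta)\bigr)+\lambda_j^\flat\bigl(t-\tau_j(\vartheta_0+v_nv)\bigr)\right].
$$
Put $d=R\phi/\nu$. This intensity differs from \eqref{model} by at most $n\omega_j(t-\tau_j(\vartheta))$, where
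$$
\omega_j(x)=\lambda_j^\flat(x+d)-\lambda_j^\flat(x-d).
$$
The function $\omega_j$ vanishes outside $[-d,h_j+d]$, and
\begin{align}
\label{om}
0\leq\omega_j\leq a_j\sqrt{h_j},\qquad\int\omega_j\,\dd x=2da_j\sqrt{h_j}.
\end{align}
We change the detectors one at a time. We claim that each change alters the law of the estimator by $o(1)$ in total variation, on average over $v$ and uniformly in $u$.

We begin with the detectors for which $w_j=1-b$, taken in decreasing order of $j$. For them $h=h_j=v_nn^{-\eta}$, and $d\leq h$ for large $n$. Define $\iota_s$ as in the proof of Lemma \ref{L3}. By the last assertion of Lemma \ref{L1},
\begin{align}
\label{io}
\int\iota_s^2\,\dd t\leq\frac{CM\ln n}{n}.
\end{align}
The two models being compared agree before $\tau_j-h$. The events before this time determine the block containing it and the weights of that block. Condition on the read-outs of the earlier blocks, and suppose that this block contains all of $[\tau_j-h,\tau_j+2h]$.

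Within the block, each version of $X_j$ is the sum of three independent processes: the noise, a common part of the signal, and an excess. The intensities of the two excesses add up to at most $n\omega_j(t-\tau_j)$. Total variation is invariant under translations of the group. By the triangle inequality, an excess therefore changes the law of the read-out by at most the expected sum of $\iota_S$ over its events. Given this read-out, the later ones have the same law in both models. Hence the distance between the two laws of $S$ is at most
\begin{align}
\label{tv}
\Pb\bigl(\mbox{some }t_i\in(\tau_j-h,\tau_j+2h]\bigr)+n\int\omega_j(x)\,\Ex\,\iota_S(\tau_j+x)\,\dd x .
\end{align}
Here we may compute the probability and the expectation in model $j-1$ of Section 2. Indeed, detectors $1,\ldots,j-1$ have not yet been changed, so that model agrees with both of ours before $\tau_j-h$.

Fix $u$ and average over $v$. In (C) we have $j\in\{1,2\}$, and \eqref{V} holds for the present prior with $V_{j-1,j}\leq C/v_n$. To see this, note that the density of $(\tau_1,\tau_2)$ is at most $Cv_n^{-2}$ and is supported in a square of side $Cv_n$. In model $0$ the law of $S$ does not depend on $\vartheta$, and in model $1$ it depends only on $\tau_1$. Integrating over the other coordinate and summing over $s$ gives the bound. In (B), the only block and the function $\iota_s$ do not depend on $s$, and each $\tau_j$ has density at most $C/v_n$. In both cases, by \eqref{om}, \eqref{io} and the Cauchy--Schwarz inequality, the average of \eqref{tv} is at most
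$$
\frac{CMh}{v_n}+Cnd\sqrt h\,\sqrt{\frac{M\ln n}{nv_n}}\leq CMn^{-\eta}+CR\sqrt{Mn^{-\eta}}\longrightarrow0 .
$$

It remains to change the detectors with $w_j=1$. For them, \eqref{hel} and \eqref{om} bound the squared distance between the laws of the complete observations by $Cndh_j\leq CRn^{-2\eta}$. This proves the claim.

\medskip
{\it The information bound.} In the auxiliary model, reveal $v$ and all the events to the statistician. The intensities are bounded below and Lipschitz in $u$, and only $\lambda_j^\sharp$ depends on $u$. The Fisher information matrix for $u$ satisfies, uniformly in $u$ and $v$,
$$
\II_n(u)\leq n\phi^2\sum_{j=1}^k\nabla\tau_j\nabla\tau_j^\top\int_{h_j}^T\frac{a_j^2}{4\lambda_0x}\,\dd x=\JJ_{w+4\eta}(\vartheta_0)+o(1).
$$
Here $w+4\eta$ has components $w_j+4\eta$. Let $\bar u$ be the projection of $(\bar\vartheta_n-\vartheta_0-v_nv)/\phi$ on the disc of radius $R$. Then
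$$
\|\bar u-u\|^2\leq\min\bigl(4R^2,\phi^{-2}\|\bar\vartheta_n-\vartheta\|^2\bigr).
$$
This loss is bounded, so its expectations in the original and auxiliary models differ by $o(1)$.

The van Trees inequality \cite{VT68}, \cite{GL95} states that the matrix $\Ex(\bar u-u)(\bar u-u)^\top$ is at least the inverse of the sum of $\Ex\,\II_n(u)$ and the information matrix of the prior. We apply it given $v$ and obtain
$$
\liminf_{n\to\infty}\Ex\|\bar u-u\|^2\geq{\rm tr}\left(\JJ_{w+4\eta}(\vartheta_0)+CR^{-2}\,{\rm Id}\right)^{-1}.
$$
Letting $\eta\to0$ and $R\to\infty$ completes the proof. \hfill$\square$

\section{One-step estimators}

We modify the one-step MLE in two ways. The weight is cut off near the front, and the estimating equation is solved exactly instead of being linearized. Neither change requires more data.

\begin{theorem}
\label{T3}
Suppose that conditions ${\cal C}$ hold.

{\rm (i)} Let $\kappa=\frac12$. In each of the classes {\rm (A)}, {\rm (B)}, {\rm (C)} with non-singular $\JJ_w$, there is a procedure of bounded size whose estimator satisfies, uniformly on $\Theta$,
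$$
\sqrt{n\ln n}\,(\vartheta_n^\star-\vartheta)\Longrightarrow{\cal N}\bigl(0,\JJ_w(\vartheta)^{-1}\bigr).
$$
In {\rm (A)} it has one read-out and $p_n=1/\ln n$. In {\rm (C)} with $b=1$ it uses no pilot sample.

{\rm (ii)} Let $\kappa>\frac12$ and $0<b<1$. There is a procedure of bounded size, with one read-out and $p_n=n^{-b}$, such that $\sqrt n(\vartheta_n^\star-\vartheta)\Longrightarrow{\cal N}(0,\II(\vartheta)^{-1})$ uniformly on $\Theta$. Here
$$
\II(\vartheta)=\sum_{j=1}^k\nabla\tau_j\nabla\tau_j^\top\int_0^{T-\tau_j}\frac{\lambda_j'(x)^2}{\lambda_j(x)+\lambda_0}\,\dd x
$$
is the Fisher information matrix of \eqref{model} divided by $n$.
\end{theorem}
{\bf Proof.} We first treat one detector and omit its index. Let $\kappa\geq\frac12$. Fix $t^*\leq T$, with $t^*=T$ if $\kappa>\frac12$, and let $\tau$ range over a compact subset of $(0,t^*)$. Let $\varepsilon_n\geq n^{-1/2}$ be such that $h=\varepsilon_n\ln n\to0$. Put
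$$
\ell(x)=\frac{\lambda'(x)}{\lambda(x)+\lambda_0}\1_{\{x>h\}},\qquad i_n=\int_h^{T-\tau}\frac{\lambda'(x)^2}{\lambda(x)+\lambda_0}\,\dd x .
$$
For $\kappa>\frac12$ the numbers $i_n$ have a finite positive limit. For $\kappa=\frac12$,
\begin{align}
\label{in}
i_n=\frac{a^2}{4\lambda_0}\ln\frac1h+O(1).
\end{align}

\begin{lemma}
\label{L5}
Let $\tilde\tau$ be independent of the process $X$ of this detector, and let $\tilde\tau-\tau=O_P(\varepsilon_n)$ uniformly in $\tau$. There is a function $\tau^\star$ of $\tilde\tau$ and $Z=n^{-1}\int_0^{t^*}\ell(t-\tilde\tau)\,\dd X(t)$ such that, uniformly in $\tau$,
\begin{align}
\label{exp}
\sqrt{ni_n}\,(\tau^\star-\tau)=-\frac1{\sqrt{ni_n}}\int_0^T\ell(t-\tau)\,\dd\pi(t)+o_P(1)\Longrightarrow{\cal N}(0,1).
\end{align}
Here $\pi$ is $X$ minus its mean.
\end{lemma}
{\bf Proof.} Put
$$
F(\sigma)=\int_0^{t^*}\ell(t-\tilde\tau)\,[\lambda(t-\sigma)+\lambda_0]\,\dd t ,
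$$
and let $\tau^\star$ minimize $|F(\sigma)-Z|$ over $I=\{\sigma:|\sigma-\tilde\tau|\leq\varepsilon_n\sqrt{\ln n}\}$. With probability tending to one, $\tau$ lies in the middle half of $I$. Since $|I|=o(h)$, the ratio $\lambda'(x+\tilde\tau-\sigma)/\lambda'(x)$ tends to one uniformly in $x>h$ and $\sigma\in I$. Hence $F'(\sigma)=-i_n(1+o_P(1))$ uniformly on $I$.

We have $Z-F(\tau)=n^{-1}\int_0^{t^*}\ell(t-\tilde\tau)\,\dd\pi(t)$. Let us compare the integrand with $\ell(t-\tau)$ on $[0,T]$. On $(\tau+2h,t^*)$ their ratio tends to one uniformly. On $[0,\tau+2h]$ the squares of both have integrals $O(h^{2\kappa-1})=o(i_n)$. The interval $(t^*,T)$ occurs only if $\kappa=\frac12$, and it contributes $O(1)=o(i_n)$. Computing the variance of the difference given $\tilde\tau$, we find
$$
Z-F(\tau)=\frac1n\int_0^T\ell(t-\tau)\,\dd\pi(t)+o_P\bigl(\sqrt{i_n/n}\bigr).
$$
The first term has variance $i_n/n$, and $(ni_n)^{-1/2}=o(|I|)$. So $F(\tau^\star)=Z$ with probability tending to one, and the expansion \eqref{exp} follows. The normal limit follows from Lyapunov's condition, because $\ell\leq Ch^{-1/2}=o(\sqrt{ni_n})$ on $[0,T]$. \hfill$\square$

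\bigskip
Rounding the weights to multiples of $n^{-2}$ changes $Z$ by $O_P(n^{-2})$. The resulting integer sum can be stored modulo $n^5$. Thus each use of Lemma \ref{L5} adds a constant to the size. When there is a pilot sample, we apply the lemma to $X-Y$, with $n(1-p_n)$ in place of $n$ in the definition of $Z$.

Suppose first that $\vartheta$ lies in a known admissible disc $\BB$, at a fixed positive distance from its boundary.

In (A), (B) and (ii), invert \eqref{count} for the totals of the pilot sample. This gives $\tilde\tau_j$ with $\varepsilon_n=(np_n)^{-1/2}$. Apply Lemma \ref{L5} to every detector, with $t^*=T$.

In (C), use the two blocks $[0,T_2)$ and $[T_2,T)$. If $b<1$, treat detectors $1$ and $2$ as above, with $t^*=T_2$. In any case, read their counts at time $T_2$. By \eqref{count}, these give a $\sqrt n$-consistent estimator $\tilde\vartheta\in\BB$. For $j\geq3$, apply Lemma \ref{L5} with $\tilde\tau_j=\tau_j(\tilde\vartheta)$, $\varepsilon_n=n^{-1/2}$ and $t^*=T$. The weights of these detectors vanish before $T_2$, so the procedure is on-line.

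For $\kappa=\frac12$, formula \eqref{in} shows that each detector with $w_j>0$ has
$$
i_{j,n}\sim w_j\frac{a_j^2}{8\lambda_0}\ln n .
$$
Let $\vartheta_n^\star$ minimize $\sum_j\tilde i_{j,n}(\tau_j^\star-\tau_j(\theta))^2$ over $\theta\in\BB$. The sum is over the detectors to which Lemma \ref{L5} was applied, and $\tilde i_{j,n}$ is $i_{j,n}$ evaluated at $\tilde\tau_j$. There are at least two such detectors, and their arrival times form a bi-Lipschitz map on $\BB$. Hence $\vartheta_n^\star$ has the same rate as the $\tau_j^\star$, and linearization gives
$$
\vartheta_n^\star-\vartheta=\Bigl(\sum_ji_{j,n}\nabla\tau_j\nabla\tau_j^\top\Bigr)^{-1}\sum_ji_{j,n}\nabla\tau_j\,(\tau_j^\star-\tau_j)+o_P\Bigl(\bigl(n\max_ji_{j,n}\bigr)^{-1/2}\Bigr).
$$
The leading terms in \eqref{exp} are independent for different detectors. This gives the stated limits.

For general $\Theta$, use the finite cover and the selection rule of Section 3. The leading terms in \eqref{exp} do not depend on the disc containing $\vartheta$, so the selection does not affect the limit law. In (A), (B) and (ii) the disc is needed only in the final minimization, so one read-out still suffices. \hfill$\square$

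\section{Discussion}

Theorems \ref{T2} and \ref{T3} locate the limit of the one-step method with $p_n=n^{-b}$. It can be made efficient for all $\kappa>\frac12$. At $\kappa=\frac12$ it loses the fraction $b$ of the information, and a larger pilot sample repairs the loss. Theorem \ref{T1} shows that for sharper fronts, on-line procedures of subpolynomial size without a pilot sample lose a power of $n$. Each additional pair of detectors multiplies the lost exponent by $\frac12-\kappa$.

These bounds concern additive statistics with a limited total read-out. A detector that runs a CUSUM statistic and reacts to every event is not of this kind, even though it stores little.

The lower bounds are local. They therefore hold for every parameter set containing an open set on which all $\tau_j<T$. Condition ${\cal C}_3$ restricts only the upper bounds. We have not determined the minimax rate near the exceptional lines, where two arrivals merge or two directions become parallel. We have also not treated unbounded fronts, $\kappa<0$.

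\end{document}
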